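# A Threshold for Harris Recurrence of the Virtual-Event Sampler for Deep Neyman-Scott Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Neyman-Scott processes are hierarchical point process models whose posterior can be sampled with the help of virtual events. Hong, Shelton and Zhu (2024) argue that their sampler converges from every initial state when the kernels are bounded. However, their Gamma and Weibull kernels are unbounded when the shape is below 1. We determine how far the guarantee extends.

We consider fully connected hidden layers, upward Neyman-Scott virtual intensities, fixed parameters and distinct observed times. Let the real kernels have shape $\alpha$ and the virtual kernels shape $\beta$. If $\alpha+\beta>1$, the sampler converges from every state, at every depth and width. If $\alpha+\beta<1$ and there are at least two hidden layers, it can fail: whenever $k$ events of the first hidden layer start at a common unobserved time and $k(1-\alpha)>1+\beta$, they remain forever with positive probability. The total variation error can then stay arbitrarily close to 1. The condition on $k$ is exact when this is the only tie. In particular, for $\alpha=\beta$, with at least two hidden layers and at least three processes in the first, the sampler is Harris recurrent for $\alpha>1/2$ and is not for $\alpha<1/2$. The boundary $\alpha+\beta=1$ is left open.

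**Keywords:** Markov chain Monte Carlo, Harris recurrence, point processes, Neyman-Scott processes, virtual events

## 1. Introduction

Hierarchical models explain data through layers of unobserved causes. For event data, the classical example is the Neyman-Scott process (Neyman and Scott, 1958), in which hidden events trigger the observed ones. Hong and Shelton (2022, 2023) and Hong et al. (2024) develop deep Neyman-Scott processes (DNSPs), together with a reversible jump Markov chain Monte Carlo (RJMCMC) sampler for the hidden layers. Like the sampler of Rao and Teh (2013), it keeps a supply of virtual events as candidates for real ones. Its distinctive feature is that the candidates in each layer are concentrated just before the real events of the layer below.

An irreducible, aperiodic sampler converges from almost every initial state. Harris recurrence removes the word "almost" (Tierney, 1994). This matters because initial states chosen by a deterministic rule can lie in a null set. Chan and Geyer (1994) and Roberts and Rosenthal (2006, Corollary 18) obtain Harris recurrence for coordinatewise samplers when the target is integrable over every coordinate hyperplane. Roberts and Rosenthal (2006, Example 9) also design a planar target for which the chain drifts along a null line and never leaves it. That example is the closest precedent for our negative result. For point processes, convergence is commonly studied under local stability assumptions, as in the recent work of van Lieshout and Lu (2026) on cluster processes.

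Hong et al. (2024) reduce the Harris recurrence of their sampler to the claim that every real event is eventually removed (their Proposition 28). Two issues remain. First, their model assumes bounded kernels, while their Examples 1 and 2 allow every positive shape. Second, the proof uses their Lemma 56, according to which something that has positive probability at infinitely many steps must eventually happen. This need not hold when the probabilities are summable.

We show that the sampler can in fact keep an event forever, and we locate the threshold. For real and virtual shapes $\alpha$ and $\beta$, convergence from every state holds when $\alpha+\beta>1$. This includes an independent proof for bounded Gamma and Weibull kernels. When $\alpha+\beta<1$, convergence fails in every network with at least two hidden layers and a sufficiently wide first layer. The failure needs no special data, and it occurs for an initialization as simple as placing one event of each first-layer type at the same time. The cause is the concentration of the virtual events: with a flatter virtual kernel, the same posterior is sampled correctly from the same start. Integrability criteria cannot locate this threshold, because they involve the target and not the rate at which candidates arrive.

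Our proofs use standard tools: canonical paths (Diaconis and Stroock, 1991), cutoff functions for Dirichlet forms (Fukushima et al., 2011), splitting (Nummelin, 1978) and weak Poincaré inequalities (Röckner and Wang, 2001).

Section 2 defines the model and Section 3 the sampler. Section 4 states and explains the results, and Section 5 concludes. Complete proofs are in the appendices.

## 2. Deep Neyman-Scott Processes

A DNSP has an observed layer $0$ and hidden layers $1,\dots,L$. Layer $\ell$ contains $K_\ell$ processes, also called types. An event $e$ consists of a layer, a type and a time $t(e)\in(0,T)$. We write $\mathbf x$ for the finite set of observed events and $\mathbf z$ for the set of real hidden events.

Each process in layer $L$ is Poisson with a constant intensity $\lambda(e)=\mu_e>0$. Given layer $\ell+1$, the processes in layer $\ell$ are independent Poisson processes with intensity
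$$\lambda(e)=\sum_{p\in\mathbf z\text{ in layer }\ell+1}\phi_{p,e}\big(t(e)-t(p)\big).\tag{1}$$
The subscripts on rates and kernels indicate dependence on layers and types only.

**Definition 1 (shape)** *A kernel $\phi$ has shape $\alpha>0$ if it vanishes on $(-\infty,0]$ and there are $c,C>0$ with $cu^{\alpha-1}\le\phi(u)\le Cu^{\alpha-1}$ for $0<u\le T$.*

For Gamma and Weibull kernels this is the usual shape parameter.

## 3. Posterior Sampling

### 3.1 Virtual Events

Each hidden process is paired with a virtual Poisson process. We use the upward Neyman-Scott intensities of Hong et al. (2024, Example 3 and Remark 8). For $e$ in layer $\ell\ge1$,
$$\tilde\lambda(e)=\tilde\mu_e+\sum_{v\in\mathbf x\cup\mathbf z\text{ in layer }\ell-1}\tilde\phi_{v,e}\big(t(v)-t(e)\big),\qquad\tilde\mu_e>0.\tag{2}$$
All parameters are fixed. The following assumption holds throughout.

**Assumption 2** *Every real or virtual kernel is zero or has a shape. Kernels between adjacent hidden layers are nonzero, and every observed type receives at least one nonzero real kernel. The observed times are distinct.*

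If the nonzero virtual kernels into a process have shapes at least $\beta$, where $\beta\le1$, then for every interval $J$,
$$\tilde\lambda\ge c,\qquad\int_J\tilde\lambda\le C(1+|\mathbf z|)\,|J|^\beta.\tag{3}$$

### 3.2 Density

A state is a pair $\omega=(\mathbf z,\tilde{\mathbf z})$ of disjoint finite sets of real and virtual events. Put $N(\omega)=1+|\mathbf z|+|\tilde{\mathbf z}|$. Let $\rho$ be the Lebesgue-Poisson measure, which on configurations of $n$ events in any one real or virtual process is Lebesgue measure divided by $n!$. The unnormalized target density with respect to $\rho$ is
$$f(\omega)=e^{-\Lambda(\mathbf z)}\,W(\mathbf z)\prod_{e\in\tilde{\mathbf z}}\tilde\lambda(e),\qquad W(\mathbf z)=\prod_{e\in\mathbf x\cup\mathbf z}\lambda(e).\tag{4}$$
Here $\Lambda$ is the sum of the integrals of all real and virtual intensities, so $0\le\Lambda\le C(1+|\mathbf z|)$. The state space is $\Omega=\{f>0\}$. Lemma 10 shows that $f$ is integrable, and $\Pi$ denotes the normalized target.

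### 3.3 Sampler Moves

Each step selects a hidden process uniformly, then applies one of three moves, chosen with fixed positive probabilities.

- **Re-sample.** Replace its virtual events by a fresh Poisson sample with intensity (2).
- **Flip.** Select one of its events uniformly, and propose to change it from real to virtual or the reverse.
- **Swap.** Select one real and one virtual event uniformly, and propose to exchange their roles.

A flip or swap from $\omega$ to $\omega'$ is accepted with probability $\min\{1,f(\omega')/f(\omega)\}$. If there is nothing to select, the state is unchanged. We denote the chain by $(X_n)$ and its transition kernel by $P$.

## 4. Convergence of RJMCMC

We say that the chain *converges from* $\omega$ if $\|P^n(\omega,\cdot)-\Pi\|_{\rm TV}\to0$. Appendix B shows that the chain is irreducible and aperiodic. Such a chain converges from $\Pi$-almost every state, and it is Harris recurrent exactly when it converges from every state (Roberts and Rosenthal, 2006, Proposition 1 and Theorem 6).

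### 4.1 Main Results

A *tie* is a group of two or more events, observed, real or virtual, with the same time.

**Definition 3 (singular pair)** *The model has singular pair $(\alpha,\beta)\in(0,1)^2$ if $L\ge2$, the real kernels from layer 2 to layer 1 have shape $\alpha$, and the virtual kernels from layer 1 to layer 2 have shape $\beta$.*

**Theorem 4** *The chain converges from $\omega\in\Omega$ in each of the following cases.*

*(a) The nonzero real kernels have shapes at least $\alpha$ and the nonzero virtual kernels have shapes at least $\beta$, where $\alpha,\beta>0$ and $\alpha+\beta>1$.*

*(b) There is no tie, or $L=1$.*

*(c) The model has singular pair $(\alpha,\beta)$, the only tie consists of $k$ events in layer 1, and $k(1-\alpha)\le1+\beta$.*

**Theorem 5** *Suppose the model has singular pair $(\alpha,\beta)$, that $k\le K_1$, and that*
$$\alpha+\beta<1,\qquad k(1-\alpha)>1+\beta.\tag{5}$$
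*Let $\tau\in(0,T)$ be different from the observed times. If $\omega\in\Omega$ contains $k$ layer-1 events at time $\tau$, then with positive probability these events are never discarded and are real from some step on. Consequently*
$$\inf_{n\ge0}\|P^n(\omega,\cdot)-\Pi\|_{\rm TV}>0.$$
*For every $\epsilon>0$ there is such an $\omega$ for which this infimum exceeds $1-\epsilon$.*

**Corollary 6** *Let $L\ge2$ and $K_1\ge3$, and let all nonzero real and virtual kernels have the same shape $\alpha$. The chain is Harris recurrent if $\alpha>1/2$, and is not Harris recurrent if $\alpha<1/2$.*

The corollary follows from Theorem 4(a) and from Theorem 5 with $k=3$.

The following heuristic explains (5). Suppose the nearest real layer-2 event, which we call the parent, precedes the tie by a small distance $t$. Each tied event then has intensity of order $t^{\alpha-1}$, so it turns virtual at rate $t^{1-\alpha}$. Meanwhile, candidates for a closer parent arrive at rate $t^\beta$. The first inequality in (5) says that the candidates arrive sooner. States at scale $t$ have mass $t^{1-k(1-\alpha)}$, so the flow between neighboring scales is of order $t^{1+\beta-k(1-\alpha)}$. The second inequality says that this flow grows as $t\to0$, which drives the parent toward the tie. The removal probabilities at successive scales are then summable.

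A proof must also control all the other events. Their number is unbounded, and they can hold the parent in place for long periods.

**Remark 7** *The failure is not an artifact of total variation. The posterior probability of a real event within distance $r$ of $\tau$ tends to 0 with $r$. In Theorem 5, its long-run empirical frequency equals 1 for every $r$, with positive probability.*

### 4.2 Pinned Events and Harris Recurrence

Both theorems are proved by studying the chain while specified events remain real.

**Definition 8 (pinned chain)** *For a finite set $F$ of hidden events, let $\Omega_F=\{\omega\in\Omega:F\subseteq\mathbf z\}$. Let $\rho_F$ be the image of $\rho$ under adding $F$ as real events, and let $\pi_F=f\rho_F$. Let $P_F$ be $P$ killed on leaving $\Omega_F$, and let $h_F(\omega)$ be the probability of never leaving $\Omega_F$. We call $F$ releasable if $h_F=0$ holds $\pi_F$-almost everywhere.*

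The measure $\pi_F$ may be infinite, but $P_F$ is symmetric with respect to it. Indeed, re-sampling is a Gibbs update, and flips and swaps are Metropolis updates with symmetric proposals. The same holds for the chain $P_D$ killed on leaving a set $D\subseteq\Omega_F$. In particular, a law bounded by $H\pi_F$ stays bounded by $H\pi_F$ under either killed chain. The Dirichlet form of $P_F$ is
$$\mathcal E(g)=\langle g,(I-P_F)g\rangle=\frac12\iint\big(g(\omega)-g(\omega')\big)^2\pi_F(d\omega)P_F(\omega,d\omega')+\int g^2(1-P_F1)\,d\pi_F.\tag{6}$$

**Proposition 9** *If every nonempty subset of the real and virtual events of $\omega$ is releasable, then the chain converges from $\omega$.*

Appendix A bounds the mass of $\pi_F$. Appendix B proves Proposition 9 and verifies its hypothesis in each case of Theorem 4. Appendix C proves Theorem 5 by regenerating all events other than the tie and its parent once at every scale.

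### 4.3 Example of Convergence Analysis

**Example 1** *Take $L=2$, $K_1=3$, $K_2=1$, and real and virtual Weibull kernels of shape $0.4$. Let $t_1$ be the first observed time. Start with one real event of each layer-1 type at $t_1/2$, and one top-layer event at $t_1/4$. This state lies in the set used to prove irreducibility in Hong et al. (2024, Proposition 26). By Theorem 5, the chain does not converge from it.*

*If the virtual shapes are raised to $0.7$, the chain converges from every state by Theorem 4(a), although the posterior of the real events is unchanged. If instead one of the three tied events is moved slightly, the chain converges by Theorem 4(c).*

## 5. Conclusion

For common real and virtual shapes $\alpha$ and $\beta$, Harris recurrence of the virtual-event sampler extends from bounded kernels to $\alpha+\beta>1$. No guarantee covering all architectures holds when $\alpha+\beta<1$. Convergence can be secured by keeping the virtual shapes above $1-\alpha$, or by starting without ties.

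We have not decided Harris recurrence on the line $\alpha+\beta=1$. Below that line, our exact criterion concerns a single tie in the first hidden layer, and other patterns of ties may matter in narrow networks. We also do not treat parameters that change during sampling.

## Appendix A. Mass of the Pinned Measures

In the appendices, $c,C>0$ denote constants that may depend on the model, the data and $F$, but not on the running parameters $n,j,M,\eta,t$.

We use the Mecke formula (Last and Penrose, 2017, Chapter 4). For a Poisson process $Y$ with intensity $\lambda$ and a function $G\ge0$,
$$\mathbb E\sum_{y_1,\dots,y_r\in Y\text{ distinct}}G(y_1,\dots,y_r,Y)=\int\mathbb E\,G\big(y_1,\dots,y_r,Y\cup\{y_1,\dots,y_r\}\big)\prod_i\lambda(y_i)\,dy_i.$$
We also use the corresponding identity for $\rho$:
$$\int\sum_{\mathbf y\subseteq\mathbf z}G(\mathbf y,\mathbf z\setminus\mathbf y)\,\rho(d\mathbf z)=\iint G(\mathbf y,\mathbf y')\,\rho(d\mathbf y)\rho(d\mathbf y').\tag{7}$$

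Generate a random set $Z_F$ of real hidden events from the top down. Each layer consists of its events in $F$ together with a Poisson sample with the model intensity. A Poisson variable $V$ satisfies $\mathbb ER^V=e^{(R-1)\mathbb EV}$. Applying this one layer at a time gives $\mathbb ER^{|Z_F|}\le C(R,|F|)$ for all $R\ge1$. Applying it to the virtual events in (4) gives, for some $R_1=R_1(R)$ and all $g\ge0$,
$$\int R^Ng(\mathbf z)\,d\pi_F\le\mathbb E\Big[R_1^{1+|Z_F|}\,g(Z_F)\prod_{e\in\mathbf x\cup F}\lambda(e)\Big].\tag{8}$$

Let $\operatorname{gap}(\omega)$ be the smallest nonzero distance between times in $\mathbf x\cup\mathbf z\cup\tilde{\mathbf z}$, or $T$ if there is none.

**Lemma 10** *Let $A=\mathbf x\cup F$ and $R\ge1$.*

*(a) For $0<\eta\le1$, $\ \int_{\operatorname{gap}\ge\eta}R^N\,d\pi_F\le C_R\,\eta^{-|A|}$.*

*(b) If the times in $A$ are pairwise at least $\delta>0$ apart, then*
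$$\mathbb E\Big[R^{|Z_F|}\prod_{e\in A}(1+\lambda(e))\Big]\le C(R,\delta,|A|),$$
*uniformly in those times. In particular, $\pi_F$ is finite.*

**Proof** Every kernel is at most $C/u$ on $(0,T]$. Thus $\lambda(e)\le C(1+|\mathbf z|)/\eta$ when the gap is at least $\eta$, and (a) follows from (8).

For (b), expand the product, and write each $\lambda(e)$ below the top layer as a sum over possible parents. Work upward through the layers. Conditionally on the higher layers, the Mecke formula replaces the sum over each newly chosen parent $p\notin F$ by an integral. It also adds $p$ to $F$ and produces a factor $\lambda(p)$, which we expand at the next layer.

We obtain a bounded number of terms. Each is at most a constant times the integral of a product of kernels over the edges of a forest. The forest has at most $(L+1)|A|$ vertices, and its paths have at most $2L$ edges. The times of its vertices in $A$ are fixed, and the other times are integrated.

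Split each kernel at distance $\delta/(2L)$. The long part is bounded, so long edges can be deleted at a constant cost. Each remaining tree spans less than $\delta$ in time, and therefore contains at most one vertex of $A$. Integrate its other vertices one leaf at a time. Each contributes at most $T$ or the integral of a kernel. ∎

Now suppose the model has singular pair $(\alpha,\beta)$, and write $a=1-\alpha$. Let $F$ contain $k\ge1$ layer-1 events at time $\tau$, which we call the tied events. Suppose all other times in $\mathbf x\cup F$ are distinct and different from $\tau$. Choose $t_0>0$ such that $[\tau-2t_0,\tau+2t_0]$ lies in $(0,T)$ and contains none of those other times.

The *parent* is the latest real layer-2 event strictly before $\tau$, and $d(\omega)$ is its distance from $\tau$. We call $\omega$ *$M$-tame* if $N\le M$ and $\lambda(e)\le e^M$ for every observed or real event $e$ other than the tied ones.

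**Lemma 11** *In this setting, for every $R\ge1$,*
$$\int_{d>t_0}R^Nd\pi_F\le C_R,\qquad\int_{d\in B}R^Nd\pi_F\le C_R\int_Bt^{-ka}\,dt\quad\text{for }B\subseteq(0,t_0].\tag{9}$$
*If $s=ka-1>0$, then for $\delta\le t_0$ and large $M$,*
$$\pi_F(d\ge\delta,\ \text{not }M\text{-tame})\le Ce^{-cM}\delta^{-s}.\tag{10}$$

**Proof** In (8), each tied event has intensity at most $C|Z_F|\,d^{-a}$. The tied events add only a bounded amount to the intensity at each observed event, and they do not affect the other real intensities. We may therefore remove them and use the factors $1+\lambda(e)$ of Lemma 10(b). This gives the first bound.

For the second bound, apply the Mecke formula to the parent at time $\tau-t$, and use Lemma 10(b) with the parent added to $A$. The resulting constant is uniform in $t\le t_0$.

In (10), the part with $N>M$ is covered by (9) with $R=e$. For the rest, first bound the intensities of the tied events as above. Let $\alpha_0$ be the smallest real shape. In all remaining factors, replace each real kernel by $\phi'(u)=\phi(u)(T/u)^{\alpha_0/2}$, which still has a positive shape. No intensity decreases, and $\Lambda$ increases by at most $CN$.

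Suppose $N\le M$ and $\lambda(e)>e^M$. Then some term of $\lambda(e)$ satisfies $\phi(u)\ge\lambda(e)/M$. Hence $u\le CMe^{-M}$, and $\lambda'(e)\ge ce^{\alpha_0M/4}\lambda(e)$. The original integrand is therefore at most $Ce^{-\alpha_0M/4}e^{CN}$ times the modified one. Integrating the latter as in (9) proves (10). ∎

## Appendix B. Convergence of MCMC

### B.1 Reduction to Pinned Chains

Choose $t_*\in(0,T)$ below all times in $\mathbf x\cup F$. Fix disjoint closed intervals $I_L<\dots<I_1$ of positive length in $(0,t_*)$. A *scaffold* $\mathbf b$ consists of one real event in every hidden process, with those of layer $\ell$ in $I_\ell$. Below the top layer, every scaffold event and every event later than $t_*$ receives a kernel term of at least $c$ from some scaffold event.

We use three composite moves:

- To *clear* is to re-sample every virtual process to the empty set.
- To *insert* $e$ is to re-sample its virtual process to $\{e\}$ and then flip $e$.
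- To *delete* $e$ is to flip it to virtual and then re-sample its process to the empty set.

From any state, the chain can clear, insert a scaffold from the top down, and delete all other events from the bottom up. The density stays positive along this route, and every scaffold is reached with positive probability density. Hence the chain is irreducible. It is aperiodic because a state without virtual events has a positive holding probability. The same route shows that the chain can leave $\Omega_F$ from every state when $F\ne\emptyset$.

**Proof of Proposition 9** Whenever an initial event is virtual, the next step discards it with a probability bounded away from 0. Almost surely, then, the surviving initial events eventually form a fixed set $F$ and remain real.

Given which initial events survive at step $n$ and which of them are real, the law of the other events is absolutely continuous with respect to $\rho$. This follows by induction over the moves. Releasability therefore excludes each nonempty $F$.

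Thus all initial events are gone at an almost surely finite stopping time. The law at that time is absolutely continuous with respect to $\Pi$. Convergence from $\Pi$-almost every state and the strong Markov property finish the proof. ∎

### B.2 No Ties or a Small Tie

**Lemma 12** *Let $F\ne\emptyset$. Suppose there are $g_n\in L^2(\pi_F)$ with $0\le g_n\le1$ and $g_n\to1$ pointwise, such that*
$$\iint\big(g_n(\omega)-g_n(\omega')\big)^2\pi_F(d\omega)P_F(\omega,d\omega')\to0.$$
*Then $F$ is releasable.*

**Proof** The function $h=h_F$ satisfies $h=P_Fh$. By symmetry,
$$\mathcal E(g_nh)=\frac12\iint h(\omega)h(\omega')\big(g_n(\omega)-g_n(\omega')\big)^2\pi_F(d\omega)P_F(\omega,d\omega')\to0.$$
By Fatou's lemma, both terms on the right of (6) vanish for $h$. So $P_F(\omega,\{h>0\})=1$ for almost every $\omega\in\{h>0\}$. By symmetry, almost no state leads into a given null set. Hence the chain is never killed when started from almost every point of $\{h>0\}$. Since it can be killed from every state, this set is null. ∎

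**Proof of Theorem 4(b) and (c)** Let $F$ be a nonempty subset of the initial events. If $\mathbf x\cup F$ has no tie, then $\pi_F$ is finite by Lemma 10(b). If $L=1$, the events of $F$ have constant intensities and add bounded amounts to the observed intensities, so $\pi_F$ is again finite. In both cases Lemma 12 applies with $g_n=1$.

It remains to treat sets $F$ in case (c) that contain between $2$ and $k$ tied events. Put
$$J(\omega)=\max\{0,\lceil\log(t_0/d(\omega))\rceil\}.$$
Since $ka-1\le\beta$, (9) gives $\int_{J=j}N\,d\pi_F\le Ce^{\beta j}$.

A transition from $J=j$ to $J=j'>j$ requires a virtual layer-2 event within $Ce^{-j'}$ of $\tau$. By (3), its conditional probability given $\mathbf z$ is at most $C(1+|\mathbf z|)e^{-\beta j'}$. The flow from $j$ to $j'$ is therefore at most $Ce^{-\beta(j'-j)}$. For $g_n=(1-J/n)_+$, symmetry bounds the integral in Lemma 12 by
$$C\sum_{j<n}\sum_{r\ge1}(r/n)^2e^{-\beta r}\le C/n.$$
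Proposition 9 completes the proof. ∎

### B.3 Arbitrary Initial States

**Proposition 13** *Let the nonzero real kernels have shapes at least $\alpha$, where $0<\alpha\le1$, and let $F\neq\emptyset$. For $M\ge1$ and $0<\eta\le1$, put*
$$D=\{\omega\in\Omega_F:N\le M,\ \operatorname{gap}\ge\eta\}.$$
*Every $g\in L^2(\pi_F)$ that vanishes outside $D$ satisfies $\|g\|^2\le e^{CM}\eta^{\alpha-1}\mathcal E(g)$.*

**Proof** Write $\lesssim$ for an inequality up to a factor $e^{CM}$. Identify $\mathbf z$ with the state $(\mathbf z,\emptyset)$, and set $g=0$ outside $\Omega_F$. Fix $e_*\in F$. We construct paths that remove $e_*$. All configurations below are restricted to at most $M'=M+\sum_\ell K_\ell$ real events.

By (3), (4) and $W(\mathbf z\cup e)\ge W(\mathbf z)\lambda(e)$, each of the two transitions that insert $e$ into $\mathbf z$ has flow density at least $e^{-CM}W(\mathbf z)\min\{1,\lambda(e)\}$. Hence (6) gives
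$$\iint W(\mathbf z)\min\{1,\lambda(e)\}\big(g(\mathbf z\cup e)-g(\mathbf z)\big)^2\,de\,\rho_F(d\mathbf z)\lesssim\mathcal E(g).\tag{11}$$
The same estimate for the flip of $e_*$, together with the killing term in (6), gives
$$\int W(\mathbf z\setminus e_*)\min\{1,\lambda(e_*)\}\,g(\mathbf z)^2\,\rho_F(d\mathbf z)\lesssim\mathcal E(g).\tag{12}$$

*Step 1: clear and insert a scaffold.* Clear the virtual processes one at a time. Each step has probability at least $e^{-CM}$, and the image of $\pi_F|_D$ after each step is at most $e^{CM}\pi_F$. Then insert a uniformly distributed scaffold $\mathbf b$ from the top down. Each inserted event has $\lambda\ge c$, and the inserted events can be identified within the resulting configuration in at most $(M')^C$ ways. By (6), (7) and (11),
$$\|g\|^2\lesssim\mathcal E(g)+\iint_{\mathbf z\in D}W(\mathbf z)\,g(\mathbf z\cup\mathbf b)^2\,d\mathbf b\,\rho_F(d\mathbf z).\tag{13}$$

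*Step 2: detach the fixed descendants of $e_*$.* A *labelling* $\xi$ links every observed or real event below the top layer to one real event in the next layer. The *factor* of an event is the kernel value on its link, or $\mu_e$ in the top layer. Let $w(\xi)$ be the product of the factors, so that $W(\mathbf z)=\sum_\xi w(\xi)$. We consider only labellings of positive weight.

Let $\delta$ be the smallest nonzero distance between times in $\mathbf x\cup F$. A descendant of $e_*$ that belongs to $\mathbf x\cup F$ is later than $e_*$ by at least $\delta$. Its line of descent thus contains a link of length at least $\delta/L$. For each such descendant, choose one such link and reattach its lower event to the scaffold. This replaces a factor of at most $C$ by a factor of at least $c$. Link the scaffold events to scaffold events.

The resulting labelling $\xi'$ of $\mathbf z'=\mathbf z\cup\mathbf b$ has $w(\xi')\ge cw(\xi)$, since a bounded number of factors were changed or added. It arises from at most $(M')^C$ triples $(\mathbf z,\mathbf b,\xi)$. It also has two properties:

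- $e_*$ has no descendant in $\mathbf x\cup F$.
- The factors of $e_*$ and of its descendants are at most $C\eta^{\alpha-1}$, because they are unchanged.

Call a labelling with these properties *good*. The integral in (13) is then
$$\lesssim\int\sum_{\xi'\text{ good}}w(\xi')\,g(\mathbf z')^2\,\rho_F(d\mathbf z').\tag{14}$$

*Step 3: prune.* Delete the descendants of $e_*$ from the bottom layer up, in a fixed order, and then delete $e_*$. The final value of $g$ is 0. So $g(\mathbf z')^2$ is at most $M'$ times the sum of the squared increments along this path.

Consider the total weight of the paths that use a given deletion $\mathbf y\cup e\to\mathbf y$. By (7), we may integrate over the previously deleted events, starting with the lowest layer. In each layer, their times and links contribute at most $\sum_r(CM')^r/r!\lesssim1$. The inherited labellings of $\mathbf y$ contribute at most $W(\mathbf y)$. The possible factors of $e$ sum to at most
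$$\min\{\lambda(e),\,CM'\eta^{\alpha-1}\}\lesssim\eta^{\alpha-1}\min\{1,\lambda(e)\}.$$
By (11) and (12), the right side of (14) is $\lesssim\eta^{\alpha-1}\mathcal E(g)$. ∎

**Proof of Theorem 4(a)** Replace $\alpha$ and $\beta$ by their minima with 1. Their sum still exceeds 1, so there is $\theta$ with $\theta\beta>1>\theta(1-\alpha)$.

Fix $F\ne\emptyset$. In Proposition 13, take $\eta=n^{-\theta}$ and $M=\kappa\log n$, with $\kappa>0$ so small that
$$\|g\|^2\le n^{1-\zeta}\langle g,(I-P_D)g\rangle$$
for some $\zeta>0$ and all $g$ supported in $D$.

Fix $n_0$ such that $\{N\le n_0,\ \operatorname{gap}\ge1/n_0\}$ has positive $\pi_F$-measure. Start from the normalized restriction of $\pi_F$ to this set. The initial density $u$ is bounded, and it is supported in $D$ for large $n$. There are three ways to remain in $\Omega_F$ for $n$ steps.

First, the chain may leave $D$ by creating a gap below $\eta$. By (3), a re-sampling from $D$ places a new event within $\eta$ of an old or new event with probability at most $CM^2\eta^\beta$. The total probability is at most $CnM^2\eta^\beta\to0$.

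Second, it may leave $D$ for a state with $N>M$ and gap at least $\eta$. By Lemma 10(a), this has probability at most $C_R\,n\,\eta^{-|\mathbf x\cup F|}R^{-M}$, which tends to 0 for large $R$.

Third, it may stay in $D$. The probability of staying for $r$ steps is nonincreasing in $r$. Therefore
$$\langle u,P_D^n1_D\rangle\le\Big\langle u,\Big(\frac{I+P_D}2\Big)^n1_D\Big\rangle\le\|u\|\,\pi_F(D)^{1/2}e^{-n^\zeta/2}\to0,$$
because $\pi_F(D)$ grows at most polynomially in $n$.

Thus $\int h_Fu\,d\pi_F=0$. Letting $n_0\to\infty$ shows that $F$ is releasable, and Proposition 9 applies. ∎

## Appendix C. Non-Convergence of MCMC

Let $F$ be the set of $k$ tied events in Theorem 5, and write $\pi=\pi_F$. With $a=1-\alpha$ and $s=ka-1$, condition (5) reads $\beta<\min\{a,s\}$. In particular $k\ge2$. We use the notation of Lemma 11 and choose $t_*<\tau-2t_0$.

A state is *clean* if it has no virtual events and its real events are $F$, a scaffold $\mathbf b$, and one layer-2 event $p$ at time $\tau-t$ with $0<t\le t_0$. Write $dp$ for counting measure on the type of $p$ times $dt$. On clean states, (4) gives
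$$\pi(d\omega)\asymp t^{-ka}\,dp\,d\mathbf b,\tag{15}$$
where $\asymp$ denotes equality up to constant factors. Let $\nu_p$ be the conditional law under $\pi$ of a clean state with parent $p$. Its density in $\mathbf b$ is bounded above and below.

For large integers $j$, define
$$\varepsilon_j=e^{-j},\qquad\delta_j=j^{-6/\beta}e^{-j},\qquad M_j=j^{1/3},\qquad n_j=\lceil je^{\beta j}\rceil.$$
Let $D_j$ be the set of $\omega\in\Omega_F$ such that:

- $N(\omega)\le j$;
- no real or virtual layer-2 event lies in $(\tau-\delta_j,\tau)$;
- no real or virtual layer-1 event lies in $(\tau-\varepsilon_j,\tau)$.

Write $P_j=P_{D_j}$. Let $U_j$ be the set of $M_j$-tame states in $D_j$, and let $G_j$ be the set of clean states in $D_j$ with $d\le\varepsilon_{j+1}$. Lemma 11 gives
$$\pi(D_j)\le C\delta_j^{-s},\qquad\pi(D_j\setminus U_j)\le Ce^{-cj^{1/3}}\delta_j^{-s}.\tag{16}$$

### C.1 Moves Within One Scale

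**Lemma 14** *There are an even integer $m$ and $\gamma\in(0,1/2]$ such that the following hold for large $j$.*

*(i) If $\omega\in D_j$ is clean with parent $p$, then $P_j^m(\omega,\cdot)\ge\gamma\nu_p$.*

*(ii) If $\omega\in D_j$ is clean and $d>\varepsilon_{j+1}$, then $P_j^m(\omega,\cdot)\ge ce^{-\beta j}\Phi_1(\omega,\cdot)$. Here $\Phi_1$ moves the parent to a uniform distance in $(\varepsilon_{j+1}/2,\varepsilon_{j+1})$.*

*(iii) For some integer $r\le CM_j$ and all $\omega\in U_j$, we have $P_j^{rm}(\omega,\cdot)\ge e^{-CM_j^2}\Phi_2(\omega,\cdot)$. Here $\Phi_2$ is a Markov kernel into the clean states of $D_j$ with $(\pi|_{U_j})\Phi_2\le C\pi$.*

**Proof** All the routes below stay in $D_j$. Their lengths can be padded by re-sampling to the empty set, at a constant cost per step.

(i) Insert a new scaffold and delete the old one. Every state on this route has density of order $t^{-ka}$. So every step has probability, or probability density, at least $c$.

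(ii) Re-sample the virtual process of the parent's type to a single event at distance $t'\in(\varepsilon_{j+1}/2,\varepsilon_{j+1})$. This has density at least $c(t')^{\beta-1}$. Swap that event with the parent. The Metropolis ratio is of order
$$\frac{(t')^{-ka}\,t^{\beta-1}}{t^{-ka}\,(t')^{\beta-1}}=(t/t')^{s+\beta}\ge1.$$
Finally, discard the old parent by re-sampling.

(iii) Write $M=M_j$. Clear, and insert a scaffold from the top down. If $d>t_0$, also insert a parent at a distance in $(t_0/2,t_0)$. Choose each new time uniformly among the points of its interval that are at least $c/M$ from all events of $\omega$. For small $c$, these points fill at least half of the interval. Afterwards, all observed and real events outside $F$ have intensity at most $e^{CM}$. These operations have probability density at least $e^{-CM}$.

Now delete every real event other than $F$, the scaffold and the parent, from the bottom up. When an event $e$ is flipped, its own contribution to the Metropolis ratio is $\tilde\lambda(e)/\lambda(e)\ge e^{-CM}$. The layer below then contains only a bounded number of events. Those outside $F$ keep an intensity of at least $c$. Those in $F$ keep a fraction of at least $c/M$ of their intensity, because the parent remains. Each of the at most $M$ deletions therefore has probability at least $e^{-CM}$.

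Let $\Phi_2(\omega,\cdot)$ be the law of the resulting clean state. If $d\le t_0$, it is at most $C\nu_p$. Otherwise it has bounded density on the clean states with $d>t_0/2$. The bound on $(\pi|_{U_j})\Phi_2$ follows from (9) and (15). ∎

Define $S(\omega,\cdot)=\nu_p$ for $\omega\in G_j$ with parent $p$, and $S(\omega,\cdot)=0$ otherwise. This is an orthogonal projection on $L^2(D_j,\pi)$. By Lemma 14(i),
$$Q=P_j^m-\gamma S$$
is a symmetric sub-Markov kernel. Since $m$ is even, its spectrum lies in $[-1/2,1]$.

**Lemma 15** *For large $j$ and all $g\in L^2(D_j,\pi)$,*
$$\int_{U_j}g^2\,d\pi\le Ce^{\beta j}\langle g,(I-Q)g\rangle.$$

**Proof** Put $\mathcal D(g)=\langle g,(I-P_j^m)g\rangle$, so that $\langle g,(I-Q)g\rangle=\mathcal D(g)+\gamma\|Sg\|^2$. Lemma 14(i) gives
$$\int_{G_j}g^2d\pi=\|Sg\|^2+\frac12\iint\big(g(\omega)-g(\omega')\big)^2\pi(d\omega)S(\omega,d\omega')\le\frac1\gamma\langle g,(I-Q)g\rangle.\tag{17}$$

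Suppose a Markov kernel $\Phi$ from $A$ to $A'$ satisfies $\Phi\le BP_j^{rm}$ and $(\pi|_A)\Phi\le C\pi|_{A'}$. Then
$$\int_Ag^2d\pi\le2C\int_{A'}g^2d\pi+4Br\,\mathcal D(g).\tag{18}$$
This follows from $g(\omega)^2\le2g(\omega')^2+2(g(\omega)-g(\omega'))^2$ and the operator inequality $I-P_j^{rm}\le r(I-P_j^m)$.

By (15), $\Phi_1$ maps the restriction of $\pi$ to clean states with $d>\varepsilon_{j+1}$ to a measure with density at most $C\varepsilon_{j+1}^{-s-1}=C\varepsilon_{j+1}^{-ka}$ in $(p,\mathbf b)$. This measure is at most $C\pi|_{G_j}$. Apply (18) to $\Phi_2$ and then to $\Phi_1$, and use (17). The resulting constant is $C(e^{\beta j}+M_je^{CM_j^2})$. It is at most $Ce^{\beta j}$, since $M_j^2=j^{2/3}$. ∎

### C.2 Passing to the Next Scale

Call a sub-probability measure *$j$-admissible* if it equals $\int q(p)\nu_p\,dp$, where
$$0\le q(p)\le j^3e^{\beta j}\,t^{\beta-1}\,\mathbb 1[t\le\varepsilon_j].$$

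**Proposition 16** *Let $j$ be large, and start the chain from a $j$-admissible measure. There is a randomized stopping time $\sigma\ge1$ with the following property. After discarding paths of total mass at most $j^{-2}$ by time $\sigma$, the chain stays in $\Omega_F$ through time $\sigma$, and the law of $X_\sigma$ is $(j+1)$-admissible.*

**Proof** By (15), the initial density with respect to $\pi$ is at most $H=Cj^3e^{-sj}$. Note that $H\delta_j^{-s}\le j^C$. Discard the initial mass outside $D_j$, which is at most $Cj^3e^{\beta j}\delta_j^\beta=Cj^{-3}$.

Run the chain in blocks of $m$ steps. Use auxiliary randomness to split each block that stays in $D_j$ according to $P_j^m=Q+\gamma S$. This does not change the law of the chain. Stop at the end of the first block assigned to $\gamma S$. Discard a path if it leaves $D_j$ before stopping, or if it has not stopped after $n_j$ blocks. We bound the four sources of loss, and then the law at stopping.

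*Forbidden intervals.* Virtual layer-1 intensities are bounded near $\tau$, because they depend only on the data. By (3), a step from $D_j$ creates an event in one of the two forbidden intervals with probability at most $C(j\delta_j^\beta+\varepsilon_j)$. Over $mn_j$ steps, this contributes $O(j^{-4})$.

*Too many events.* The law of the killed chain is at most $H\pi$ at every step. By (9) with $R=e$, exits to $N>j$ contribute at most
$$Cn_jHe^{-j}\delta_j^{-s}\le j^Ce^{-(1-\beta)j}.$$

*Release of a tied event.* Consider a flip or swap $\omega\to\omega'$ that makes some $e\in F$ virtual. Its flow is at most $f(\omega')$ times the reverse proposal probability. Moreover, $f(\omega')=\tilde\lambda(e)f(\omega'\setminus e)$, where $\tilde\lambda(e)$ is a finite constant determined by the data. Such a move does not change $d$. Apply Lemma 11 with $k-1$ tied events. The total flow of these moves out of $D_j$ is at most
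$$C\sum_{e\in F}\pi_{F\setminus e}(d\ge\delta_j)\le C\Big(1+\int_{\delta_j}^{t_0}t^{-(k-1)a}dt\Big)\le j^C\big(1+e^{(s-a)j}\big).$$
Multiplying by $mn_jH$ bounds this loss by
$$j^C\big(e^{-(s-\beta)j}+e^{-(a-\beta)j}\big).$$
Both exponents are negative by (5).

*Failure to stop.* Let $u_r=Q^ru_0$ be the density of the paths still running after $r$ blocks. Then $0\le u_r\le H$ and $\|u_0\|^2\le H$. The bound on the spectrum of $Q$ gives $I-Q^2\ge\frac12(I-Q)$. By Lemma 15,
$$\|u_r\|^2-\|u_{r+1}\|^2\ge ce^{-\beta j}\big(\|u_r\|^2-H^2\pi(D_j\setminus U_j)\big).$$
Iterating gives $\|u_{n_j}\|^2\le He^{-cj}+H^2\pi(D_j\setminus U_j)$. By the Cauchy-Schwarz inequality and (16),
$$\Big(\int u_{n_j}d\pi\Big)^2\le\pi(D_j)\,\|u_{n_j}\|^2\le j^C\big(e^{-cj}+e^{-cj^{1/3}}\big).$$

The total discarded mass is $O(j^{-3})$, which is at most $j^{-2}$ for large $j$.

*The law at stopping.* By the definition of $S$, this law is a mixture of the measures $\nu_p$ with $t\le\varepsilon_{j+1}$. The final parent is either the initial parent or an event created by one of at most $mn_j$ re-samplings from $D_j$. States in $D_j$ have no layer-1 event in $(\tau-\varepsilon_j,\tau)$. Their virtual layer-2 intensities at $\tau-t$ are therefore at most $Cj\,t^{\beta-1}$ for $t<\varepsilon_j$. Hence the mixing measure has density at most
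$$\big(j^3e^{\beta j}+Cjn_j\big)t^{\beta-1}\le(j+1)^3e^{\beta(j+1)}t^{\beta-1}$$
for large $j$. ∎

**Proof of Theorem 5** For large $j_0$, choose a parent $p$ of a fixed type at a uniform distance in $(\varepsilon_{j_0}/2,\varepsilon_{j_0})$, and draw the state from $\nu_p$. The resulting law $\chi$ is $j_0$-admissible.

Apply Proposition 16 successively for $j=j_0,j_0+1,\dots$, using the strong Markov property. Every stage takes at least one step, so a path that is never discarded stays in $\Omega_F$ forever. Therefore
$$\int h_F\,d\chi\ge1-\sum_{j\ge j_0}j^{-2}.\tag{19}$$
In particular, $\sup h_F=1$.

Now let $\omega\in\Omega$ be any state that contains the events of $F$, real or virtual. The chain can insert the scaffold in layers $L,\dots,2$, and then flip any virtual members of $F$ to real. It can then clear, complete the scaffold, insert a parent as in $\chi$, and delete all other events from the bottom up. This route never discards an event of $F$, and its endpoint has positive density with respect to $\chi$. By (19), the events of $F$ are retained forever, and are real from some step on, with positive probability.

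Finally, $\Pi$ gives zero mass to the states with an event at time $\tau$. For every $n$, the total variation distance is thus at least the probability of retaining $F$ forever. This probability is positive for every such $\omega$, and its supremum is 1. ∎
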